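# On the Price of Nesting in Invariant Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is often released at several levels of invariance to a semantic attribute. The kernelized utility-invariance trade-off of Sadeghi, Dehdashtian and Boddeti supplies an optimal encoder for each level, but the encoders differ from level to level. This raises two questions: 1) *Can one representation trace the whole trade-off simply by dropping coordinates?* and 2) *What is the exact cost of requiring this?* We show that, for every distribution and any number of levels, one encoder has prefixes that keep half of the optimal utility at every level. If the target or the semantic attribute is binary, the exact worst-case fraction is $0.6948\ldots$. If dependence on the semantic attribute may grow by a factor $C$, this fraction becomes $\tanh(u)/u$, where $u\tanh u=1/C$. For large $C$, the formula fails for general attributes. The usual scalarized objective admits no constant guarantee: with $m$ levels, its exact worst-case fraction is $1/m$. For Gaussian data, the same constants govern adversarial representation learning with unrestricted encoders and adversaries.

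## 1 Introduction

A data producer may have to serve recipients who are trusted to different degrees. A public release should reveal almost nothing about a semantic attribute $S$, while an internal user may see more of $S$ in exchange for a better prediction of the target $Y$. Each recipient then corresponds to a different point on the utility-invariance trade-off.

Sadeghi et al. (2022) characterized this trade-off for encoders $\boldsymbol f=(f_1,\dots,f_r)$ in a reproducing kernel Hilbert space (RKHS). They maximize

$$J(\boldsymbol f,\lambda)=(1-\lambda)\,\mathrm{Dep}(\boldsymbol f(X),Y)-\lambda\,\mathrm{Dep}(\boldsymbol f(X),S),\qquad 0\le\lambda<1, \tag{1}$$

over disentangled encoders, where Dep is a kernel measure of dependence (see Section 3). We call the two Dep terms *utility* and *leakage*. Their solution uses one eigenvalue problem for each $\lambda$, and its optimal dimensionality $r^{\mathrm{Opt}}(\lambda)$ shrinks as $\lambda$ grows. This suggests that invariance might be increased by dropping coordinates.

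The optimal encoders themselves do not have this structure. When $Y$ and $S$ are binary, each of them has one informative coordinate, and these coordinates all lie in one plane. Generically, any two of them span that plane. Two recipients who pool their releases then obtain the largest possible leakage. If all releases are instead prefixes of one representation, a coalition learns only what its most trusted member already knows. We therefore ask how much utility this requirement costs.

**Definition 1.** Let $0<c\le1$ and $C>0$. The pair $(c,C)$ is *attainable* for a problem if the following holds. For every finite list of encoders $\boldsymbol f^{(1)},\dots,\boldsymbol f^{(m)}$ and every $\eta>0$, there is one encoder $\boldsymbol f$ with prefixes $\boldsymbol f_{\le r_i}=(f_1,\dots,f_{r_i})$ such that, for all $i$,

$$\begin{aligned}\mathrm{Dep}(\boldsymbol f_{\le r_i}(X),Y)&\ge c\,\mathrm{Dep}(\boldsymbol f^{(i)}(X),Y),\\ \mathrm{Dep}(\boldsymbol f_{\le r_i}(X),S)&\le C\,\mathrm{Dep}(\boldsymbol f^{(i)}(X),S)+\eta .\end{aligned}\tag{2}$$

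The list can be an arbitrarily fine sample of the optimal trade-off. The case $C=1$ preserves every leakage budget. For categorical $S$, our constructions have $\eta=0$.

**Summary of Contributions:** i) We determine the exact set of pairs attainable for all problems with binary $Y$ or binary $S$ (Theorem 3). ii) We prove that $(C/(1+C),C)$ is attainable for every problem, whatever the dimensions and the number of levels (Theorem 4). iii) We show that general attributes are strictly harder than binary ones for large $C$ (Theorem 5). iv) We show that nesting costs exactly a factor $m$ under the scalarization (1) (Theorem 6). v) We transfer the constants to the adversarial trade-off for Gaussian data (Corollary 7).

## 2 Related Work

### 2.1 Trade-Offs in Invariant Representation Learning

**One Level at a Time:** Sadeghi et al. (2019, 2022) give spectral solutions for the trade-off. Zhao et al. (2022) bound the feasible region, and Kozdoba et al. (2024) compute Pareto fronts. These works choose a separate representation for each point. In contrast, we require all points to come from one representation.

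**Many Levels from One Model:** The closest proposal is SoFaiR (Gitiaux & Rangwala, 2022), which moves along an unfairness-distortion curve by unmasking bits. Its comparison with separately trained models is empirical. Nested dropout (Rippel et al., 2014) and Matryoshka representations (Kusupati et al., 2022) order coordinates to meet a budget on dimension. We know of no earlier bound on the cost of nesting for the trade-off (1). Averaging the $m$ separate solutions gives only $c=1/m$.

### 2.2 Successive Refinement

Equitz & Cover (1991) characterized the sources that can be compressed in nested stages without loss. Lastras & Berger (2001) bounded the loss under squared error. Koufogiannis et al. (2016) studied gradual release under differential privacy. Our question is modeled on these. The obstruction here is different: two covariance operators need not commute.

### 2.3 Operator Methods

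Maximizing (1) is formally the quantum Neyman–Pearson problem (Helstrom, 1976), and a nested encoder corresponds to one measurement followed by a variable threshold. Medlock et al. (2019) distinguish the curves obtained by varying the threshold and by varying the measurement. Integrals of the optimal testing values are studied by Hirche & Tomamichel (2024) and Liu et al. (2025).

We borrow Naimark's dilation, the duality for optimal measurements (Yuen et al., 1975), and the variational formula for parallel sums (Anderson & Duffin, 1969). Evaluating in the eigenbasis of a trial operator follows Berta et al. (2017). The role of the functions $\omega/(\omega+\tau)$ in our rank-one argument parallels their role in the interpolation of Hilbert spaces (Donoghue, 1967; Ameur, 2003).

## 3 Problem Setting

### 3.1 Notation

We write $\preceq$ for the positive semidefinite (PSD) order and identify symmetric matrices with quadratic forms. A *filter* is a matrix $T$ with $0\preceq T\preceq I$. A *chain* is a finite family of filters that is totally ordered by $\preceq$. For $C>0$, let $u>0$ solve $u\tanh u=1/C$, and put

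$$\theta=\tanh u,\qquad c_*(C)=C\theta^2=\frac{\tanh u}{u}. \tag{3}$$

Then $c_*(C)<\min\{1,C\}$, and $c_*(C)=1-\frac1{3C}+O(C^{-2})$ as $C\to\infty$.

### 3.2 Problem Setup

A *problem* consists of a distribution of $(X,Y,S)$, three kernels, and a regularization parameter $\gamma>0$.

**Assumption 1.** The RKHSs $\mathcal H_X,\mathcal H_Y,\mathcal H_S$ are separable, and $\mathbb E[k_U(U,U)]<\infty$ for $U=X,Y,S$. The kernel $k_X$ is strictly positive definite on $\mathbb R^{d_X}$ (e.g., Gaussian).

Let $\mathcal H$ be $\mathcal H_X$ with the equivalent inner product

$$\langle f,g\rangle=\mathrm{Cov}(f(X),g(X))+\gamma\langle f,g\rangle_{\mathcal H_X}.$$

This space is infinite-dimensional. An *encoder* is a finite, possibly empty, orthonormal tuple in $\mathcal H$. This is the disentanglement constraint $\mathcal A_r$ of Sadeghi et al. (2022). Their dependence measure is

$$\mathrm{Dep}(\boldsymbol f(X),S)=\sum_j\sum_{\beta}\mathrm{Cov}^2(f_j(X),\beta(S))=\sum_j\|\Sigma_{SX}f_j\|^2_{\mathcal H_S},$$

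where $\beta$ runs over an orthonormal basis of $\mathcal H_S$ and $\Sigma_{SX}$ is the cross-covariance operator. The definition for $Y$ is the same.

Define operators $A,B$ on $\mathcal H$ by $\langle f,Af\rangle=\|\Sigma_{YX}f\|^2$ and $\langle f,Bf\rangle=\|\Sigma_{SX}f\|^2$. They are positive and trace class, because cross-covariance operators are Hilbert–Schmidt. If $P$ projects onto the span of an encoder, its utility is $\mathrm{Tr}[AP]$ and its leakage is $\mathrm{Tr}[BP]$.

The operator $A$ has rank at most one if $Y$ is binary, or if $Y$ is scalar and $k_Y$ is linear. The same holds for $B$ and $S$.

## 4 From Prefixes to Chains

We call $(c,C)$ *attainable for PSD matrices* $(A,B)$ if, for all filters $P_1,\dots,P_m$, some chain $T_1,\dots,T_m$ satisfies

$$\mathrm{Tr}[AT_i]\ge c\,\mathrm{Tr}[AP_i],\qquad \mathrm{Tr}[BT_i]\le C\,\mathrm{Tr}[BP_i]\qquad(1\le i\le m). \tag{4}$$

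**Lemma 1.**

(a) Let $T_1,\dots,T_m$ be a chain on a finite-dimensional subspace $E\subset\mathcal H$, and let $\eta>0$. Some encoder has prefixes with utility at least $\mathrm{Tr}[AT_i]$ and leakage at most $\mathrm{Tr}[BT_i]+\eta$. Its dimensionality is at most $m\min\{\dim E,\operatorname{rank}A\}$. If $B$ has finite rank, one can take $\eta=0$.

(b) Suppose $(c,C)$ is not attainable for some $d\times d$ PSD matrices. Then, for any $k_X$ and $\gamma$, it is not attainable for some problem in which $X$ takes $d+1$ values. If both matrices have rank one, $Y$ and $S$ can be binary.

*Proof.* We split the increments of the chain into rank-one terms and make them orthonormal by adding directions of negligible leakage. Appendix A gives the details. ∎

The next inequality combines many filters into one operator, with a loss that does not depend on their number.

**Lemma 2.** Let $P(\omega)$, $\omega\ge0$, be a filter-valued step function with bounded support, and let $\Omega=C\int_0^\infty P(\omega)\,d\omega$. For every $\tau>0$,

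$$\Omega(\Omega+\tau I)^{-1}\succeq c_*(C)\int_0^\infty\frac{\tau}{(\omega+\tau)^2}P(\omega)\,d\omega, \tag{5}$$

$$\min(\Omega,\tau)\succeq\frac C{1+C}\int_0^\tau P(\omega)\,d\omega, \tag{6}$$

where the minimum is applied to the eigenvalues.

*Proof.* Let $p:[0,\infty)\to[0,1)$ satisfy $\frac C\tau\int\frac{p}{1-p}\,d\omega=1$. Given $v$, put $w=\tau(\Omega+\tau I)^{-1}v$ and $z=v-w$. By Cauchy–Schwarz and $P(\omega)\preceq I$,

$$p(\omega)\,v^TP(\omega)v\le w^TP(\omega)w+\frac{p(\omega)}{1-p(\omega)}\|z\|^2 .$$

Multiplying by $C/\tau$ and integrating gives

$$\frac C\tau\int p(\omega)\,v^TP(\omega)v\,d\omega\le\frac{w^T\Omega w}\tau+\|z\|^2=v^T\Omega(\Omega+\tau I)^{-1}v .$$

For (5), take $p=\theta^2\tau^2/(\omega+\tau)^2$. The normalization then reads $C\theta\operatorname{artanh}\theta=1$, which holds by the choice of $u$. For (6), take $p=\mathbf 1_{[0,\tau]}/(1+C)$ and use $\min(x,\tau)\ge\tau x/(x+\tau)$. ∎

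## 5 Exact Price of Nesting

**Theorem 3.** Let $C>0$. If $A$ or $B$ has rank at most one, then $(c_*(C),C)$ is attainable. For every $c>c_*(C)$, there is a problem with three-valued $X$ and binary $Y$ and $S$ for which $(c,C)$ is not attainable. In particular, the exact constant at equal leakage is $c_*(1)=0.6948\ldots$.

*Proof.* If (4) is infeasible, duality produces a concave function of one variable. When $A$ has rank one, this function is a nonnegative combination of $1$, $\omega$ and functions $\omega/(\omega+\tau)$, and (5) gives a contradiction. When $B$ has rank one, we use (5) in inverted form. Appendix B proves attainability, and Appendix C proves the converse. ∎

Only one of the two attributes is restricted in Theorem 3. The other may be continuous and multidimensional, with any kernel. If neither is restricted, a constant guarantee still holds.

**Theorem 4.** For every problem and every $C>0$, the pair $(C/(1+C),C)$ is attainable.

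*Proof.* The dual function is now a combination of $1$ and functions $\min(\omega,\tau)$, so (6) applies. See Appendix B. ∎

| Leakage factor $C$ | 1/2 | 1 | 2 | 10 |
|---|---|---|---|---|
| Exact fraction, $Y$ or $S$ binary | 0.469 | 0.695 | 0.840 | 0.967 |
| Guaranteed fraction, any $Y$ and $S$ | 0.333 | 0.500 | 0.667 | 0.909 |

**Corollary 4.1.** *Near-Optimal Utility:* To keep a fraction $1-\delta$ of the utility at every level, a leakage factor $1/\delta$ always suffices. A factor $(1-o(1))/(3\delta)$ is necessary in the worst case as $\delta\to0$. No finite factor guarantees full utility.

One might expect (3) to give the answer in every rank. It does not.

**Theorem 5.** For every sufficiently large $C$, there are $c<c_*(C)$ and a problem with $\operatorname{rank}A=2$ for which $(c,C)$ is not attainable.

*Proof.* We couple two rank-one examples through a shared coordinate. See Appendix D. ∎

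### 5.1 The Scalarized Objective

Sadeghi et al. (2022) point to the relation between the bi-objective problem and its scalarization as a direction for further study. Under nesting, the two behave very differently. Let $J^*(\lambda)=\sup_{\boldsymbol f}J(\boldsymbol f,\lambda)$.

**Theorem 6.** For all $\lambda_1,\dots,\lambda_m\in[0,1)$ and $\eta>0$, some encoder has prefixes with

$$J(\boldsymbol f_{\le r_i},\lambda_i)\ge J^*(\lambda_i)/m-\eta\qquad\text{for all } i.$$

No factor larger than $1/m$ is valid in general, even for binary $Y$ and $S$.

*Proof.* Averaging gives the guarantee. The converse uses levels at which $J$ is a small difference of two large terms. See Appendix E. ∎

### 5.2 Numerical Complexity

Given the $m$ encoders, let $E$ be their joint span and $P_i$ their projectors. With the ordering specified in Appendix B, (4) is a semidefinite feasibility problem in at most $m$ matrices of size $\dim E$. Lemma 1 converts a solution into an encoder.

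If $Y$ is binary, $(1-\lambda)A-\lambda B$ has at most one positive eigenvalue. For $m$ maximizers of (1), we can therefore take $\dim E\le m$. The nested encoder then needs at most one coordinate per level.

### 5.3 Adversarial Representation Learning on Gaussian Data

In general, Dep controls only mean dependence. For Gaussian data, the results also hold for Bayes-optimal predictors and adversaries under squared loss. Call $Z$ a *representation* if $(Y,S)\to X\to Z$ is a Markov chain. Define

$$V_Y(Z)=\mathbb E\|Y-\mathbb EY\|^2-\inf_{g\text{ Borel}}\mathbb E\|Y-g(Z)\|^2,$$

and define $V_S(Z)$ in the same way.

**Corollary 7.** Let $(X,Y,S)$ be jointly Gaussian, and let $Z^{(1)},\dots,Z^{(m)}$ be arbitrary representations. Some linear encoder with additive Gaussian noise has prefixes satisfying

$$V_Y(Z_{\le r_i})\ge c\,V_Y(Z^{(i)}),\qquad V_S(Z_{\le r_i})\le C\,V_S(Z^{(i)}).$$

Here $c=C/(1+C)$ in general, and $c=c_*(C)$ if $Y$ or $S$ is scalar. The latter constant is optimal already for $X\in\mathbb R^2$. It remains optimal if prefixes are replaced by arbitrary successive randomized post-processings.

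*Proof.* The matrices $\mathrm{Cov}(\mathbb E[X|Z])$ play the role of filters. See Appendix F. ∎

## 6 Illustrative Examples

**The Worst Case:** The extremal problems in Theorem 3 have nearly parallel directions for $Y$ and $S$. In suitable limiting coordinates $(z,s)$, utility is $s^2$, leakage is $(s-z)^2$, and normalization restricts only $z$. The optimal utility at leakage $b$ is $(1+\sqrt b)^2$. Every optimal encoder uses all of the direction $z$, whereas a nested encoder must divide this direction among its levels.

**Sorting Eigenfunctions Does Not Suffice:** On $\mathbb R^{n+1}$, let $A=\psi\psi^T$ with $\psi=n^{-1/2}(1,\dots,1)$. Let $B=\mathrm{diag}(0,b_1,\dots,b_n)$ with distinct $b_j\in[1,2]$.

For $\lambda<1$, every eigenvector of $(1-\lambda)A-\lambda B$ with zero leakage has zero utility. However, utility $1/n$ is available at zero leakage. For $\lambda=1$, orthonormal eigenvectors with total leakage at most $2C$ have total utility at most $(2C+1)/n$. However, $\psi/\|\psi\|$ has leakage at most $2$ and utility above $1$. Thus no choice of $\lambda$ and no ordering of its eigenvectors gives a constant guarantee.

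## 7 Conclusion

One representation can follow the entire kernelized utility-invariance trade-off, up to a universal constant, by dropping coordinates. We found this constant exactly, for every leakage factor, when either attribute is binary. We did not determine it for two unrestricted attributes. At equal leakage it lies between $1/2$ and $0.6948\ldots$, and Theorem 5 shows that its dependence on $C$ differs from (3). The results concern population quantities. Estimating a nested encoder from samples is a separate question.

## Appendix A. Proof of Lemma 1

**(a)** Relabel the chain so that $0=T_0\preceq T_1\preceq\dots\preceq T_m$. Replace each increment $M=T_i-T_{i-1}$ by $M^{1/2}\Pi M^{1/2}\preceq M$, where $\Pi$ projects onto the range of $M^{1/2}AM^{1/2}$. This preserves utility and does not increase leakage. Each increment now has rank at most $\min\{\dim E,\operatorname{rank}A\}$.

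Write the increments, in order, as sums of terms $w_jw_j^T$, $j=1,\dots,r$. Since $\sum_jw_jw_j^T\preceq I$, the Gram matrix $G$ of the $w_j$ satisfies $G\preceq I_r$.

Let $F$ be the span of the eigenvectors of $B$ with eigenvalue above $\eta/r$. It is finite-dimensional, also for $\eta=0$ if $B$ has finite rank. Choose $z_1,\dots,z_r$ orthogonal to $E+AE+BE+F$, with Gram matrix $I_r-G$. Then the functions $f_j=w_j+z_j$ are orthonormal, and

$$\langle f_j,Af_j\rangle\ge\langle w_j,Aw_j\rangle,\qquad\langle f_j,Bf_j\rangle\le\langle w_j,Bw_j\rangle+\eta/r .$$

Summing over a prefix proves (a).

**(b)** Let $X$ be uniform on $d+1$ points. For a function $g$ on these points, let $\psi_g\in\mathcal H$ represent the functional $f\mapsto\mathrm{Cov}(f(X),g(X))$. Since $k_X$ is strictly positive definite, the $\psi_g$ form a space $E$ of dimension $d$. Identify $E$ isometrically with $\mathbb R^d$.

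Any PSD matrix is a sum $\sum_k\psi_{g_k}\psi_{g_k}^T$. It is therefore the operator $A$ of the target $Y=(g_k(X))_k$ with the linear kernel. For a matrix $\psi_g\psi_g^T$, we can instead take binary $Y$ with $\mathbb P[Y=1|X]=\frac12+\epsilon g(X)$ and any kernel that distinguishes the labels. This gives a positive multiple of the matrix, which does not affect (4). Realize $B$ in the same way.

Suppose $(c,C)$ is attainable for this problem, and let $P_i$ be filters on $E$. Apply (a), with $\eta=0$, to each $P_i$ separately. Then apply Definition 1 to the resulting encoders.

The ranges of $A$ and $B$ lie in $E$. Compressing the prefix projectors to $E$ therefore gives a chain satisfying (4) up to $\eta$. Let $\eta\to0$ along a subsequence on which the order is fixed and the matrices converge. The limit satisfies (4), which proves the contrapositive. ∎

## Appendix B. Attainability in Theorems 3 and 4

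Compress $A$ and $B$ to the span of the given encoders. This does not increase their ranks. By Lemma 1(a), it suffices to prove (4). We may assume $A\ne0$. Put $a_i=\mathrm{Tr}[AP_i]$, $b_i=\mathrm{Tr}[BP_i]$, and $a_{m+1}=b_{m+1}=0$.

### B.1 Duality

Fix an ordering of the $P_i$, and suppose that no chain $T_1\succeq\dots\succeq T_m$ satisfies (4). These chains form a compact convex set. Strict separation gives $\alpha_i,\beta_i\ge0$ such that

$$\max_{I\succeq T_1\succeq\dots\succeq T_m\succeq0}\ \sum_i\mathrm{Tr}[T_i(\alpha_iA-\beta_iB)]<c\sum_i\alpha_ia_i-C\sum_i\beta_ib_i .$$

By continuity, we may take all $\alpha_i,\beta_i$ positive. Set

$$y_i=\sum_{j\le i}\alpha_j,\qquad\omega_i=\sum_{j\le i}\beta_j,\qquad M_i=T_i-T_{i+1}\qquad(0\le i\le m),$$

where $T_0=I$ and $T_{m+1}=0$. The left side is then the maximum of $\sum_i\mathrm{Tr}[M_i(y_iA-\omega_iB)]$ over $M_i\succeq0$ with $\sum_iM_i=I$. This semidefinite program and its dual are strictly feasible. Strong duality gives a symmetric $\Lambda$ with

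$$\Lambda\succ y_iA-\omega_iB\quad(0\le i\le m),\qquad\mathrm{Tr}\,\Lambda<c\sum_i\alpha_ia_i-C\sum_i\beta_ib_i. \tag{7}$$

In particular, $\Lambda\succ0$. We contradict (7) in each case.

### B.2 Arbitrary Ranks

Let $c=C/(1+C)$, and order the filters so that $a_1\ge\dots\ge a_m$. For $\omega\ge0$, define

$$\chi(\omega)=\min\{v^T(\Lambda+\omega B)v:\ v^TAv=1\}.$$

This function is positive, nondecreasing and concave. It satisfies $\chi(\omega)A\preceq\Lambda+\omega B$ and $\chi(\omega_i)\ge y_i$.

Let $P(\omega)=P_i$ on $(\omega_{i-1},\omega_i]$, and let $P(\omega)=0$ elsewhere. Then $\Omega=C\sum_i\beta_iP_i$ in Lemma 2. Evaluate $\Lambda\succeq\chi(\omega)A-\omega B$ on each vector of an orthonormal eigenbasis of $\Omega$, taking $\omega$ to be its eigenvalue. Summing gives

$$\mathrm{Tr}\,\Lambda\ge\mathrm{Tr}[A\chi(\Omega)]-C\sum_i\beta_ib_i. \tag{8}$$

Consider the following inequality, which is linear in the function $g$:

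$$\mathrm{Tr}[Ag(\Omega)]\ge c\sum_{i=1}^m(a_i-a_{i+1})\,g(\omega_i). \tag{9}$$

For $g=\chi$, the right side is at least $c\sum_i(a_i-a_{i+1})y_i=c\sum_i\alpha_ia_i$. Thus (8) and (9) for $g=\chi$ contradict (7).

Inequality (9) holds for $g=1$, because $\mathrm{Tr}A\ge a_1$. If $g$ is Lipschitz and $g(0)=0$, summation by parts shows that its right side equals

$$c\int g'(\omega)\,\mathrm{Tr}[AP(\omega)]\,d\omega .$$

Hence (6) gives (9) for $g(\omega)=\min(\omega,\tau)$.

Only finitely many values of $g$ occur in (9). On these points and $0$, piecewise linear interpolation expresses $\chi$ as a nonnegative combination of $1$ and functions $\min(\omega,\tau)$. So (9) holds for $\chi$, which proves Theorem 4.

### B.3 The Case $\operatorname{rank}A=1$

We first record a normal form. Let $Q\succeq0$ and $\xi\neq0$. The hyperplane $\xi^Tv=1$ has affine coordinates $x_j$ in which

$$v^T\Lambda v=q_0+\sum_jx_j^2,\qquad v^TQv=q_1+\sum_j\sigma_j(x_j-s_j)^2,\qquad q_0,q_1,\sigma_j\ge0. \tag{10}$$

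To obtain them, place the origin at the minimizer of $v^T\Lambda v$ on the hyperplane, and diagonalize both forms on $\xi^\perp$. If $\sigma_j=0$, nonnegativity of $Q$ excludes a linear term in $x_j$.

Now let $A=\xi\xi^T$ and $c=c_*(C)$. Keep the ordering and notation of B.2. Applying (10) with $Q=B$ and minimizing over each $x_j$ gives

$$\chi(\omega)=q_0+q_1\omega+\sum_js_j^2\,\frac{\sigma_j\omega}{1+\sigma_j\omega}.$$

Inequality (9) holds for $g=1$ because $c\le1$. It holds for $g(\omega)=\omega$ because $c\le C$. It holds for $g(\omega)=\omega/(\omega+\tau)$ by (5). It therefore holds for $\chi$, and we again contradict (7).

### B.4 The Case $\operatorname{rank}B\le1$

Let $B=\xi\xi^T$ and $c=c_*(C)$. Any index with $Cb_i\ge\mathrm{Tr}B$ can be served by $T_i=I$, which can be added to every chain. Discard these indices. If any remain, order them so that $b_1\ge\dots\ge b_m$, and apply B.1 to them.

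Use (10) with $Q=A$. By (7), $\Lambda-y_mA$ is positive definite on $\xi^\perp$, so $\sigma_jy_m<1$ for all $j$. For $0\le y\le y_m$, it follows that

$$k(y):=\max_{\xi^Tv=1}v^T(yA-\Lambda)v=-q_0+q_1y+\sum_js_j^2\,\frac{\sigma_jy}{1-\sigma_jy}.$$

We have $yA-\Lambda\preceq k(y)B$ and $k(y_i)\le\omega_i$.

The matrix $\Gamma=c\sum_i\alpha_iP_i$ has its spectrum in $[0,y_m]$. Evaluating in its eigenbasis gives

$$\mathrm{Tr}\,\Lambda\ge c\sum_i\alpha_ia_i-\mathrm{Tr}[Bk(\Gamma)].$$

Also, $\sum_i(b_i-b_{i+1})\omega_i=\sum_i\beta_ib_i$. To contradict (7), it therefore suffices to prove the following for $g=k$:

$$\mathrm{Tr}[Bg(\Gamma)]\le C\sum_{i=1}^m(b_i-b_{i+1})\,g(y_i). \tag{11}$$

This holds for $g=-1$ because $Cb_1\le\mathrm{Tr}B$. It holds for $g(y)=y$ because $c\le C$.

It remains to treat $g(y)=\sigma y/(1-\sigma y)$ with $0<\sigma y_m<1$. Apply (5), with $\tau=1$, to the step function equal to $P_i$ on $(g(y_{i-1}),g(y_i)]$. Since $g(y)/(1+g(y))=\sigma y$, we obtain

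$$\widetilde\Omega(I+\widetilde\Omega)^{-1}\succeq\sigma\Gamma,\qquad\text{where}\quad\widetilde\Omega=C\sum_i\big(g(y_i)-g(y_{i-1})\big)P_i .$$

Equivalently, $I-\sigma\Gamma\succeq(I+\widetilde\Omega)^{-1}$. Inverting gives $g(\Gamma)\preceq\widetilde\Omega$. Taking the trace against $B$ and summing by parts yields (11). By linearity, (11) holds for $k$. ∎

## Appendix C. The Converse in Theorem 3

Suppose $\sum_{i\in\mathcal I}H_i\preceq\Lambda$ for every index set $\mathcal I$, including the empty set. Then every totally ordered family with $0\preceq T_i\preceq W$ satisfies

$$\sum_i\mathrm{Tr}[T_iH_i]\le\mathrm{Tr}[W\Lambda]. \tag{12}$$

Indeed, the successive increments from $0$ to $W$ are PSD and sum to $W$. On the left side, each increment is paired with one subset sum.

**Lemma 8.** Let $\Lambda,A,B$ be PSD forms on $\mathbb R^p\times\mathbb R^q$, where $\Lambda$ depends only on the first $p$ coordinates. Let $\varphi$ be nondecreasing, concave, continuous and piecewise $C^1$, with $\varphi(0)=0$ and

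$$\varphi(\omega)A\preceq\Lambda+\omega B\qquad(\omega\ge0). \tag{13}$$

Let $P(\omega)\succeq0$ be bounded and piecewise continuous, with upper-left $p\times p$ block at most $I_p$. If $(c,C)$ is attainable for every pair $(W^{1/2}AW^{1/2},W^{1/2}BW^{1/2})$ with $W\succ0$, then for every $L>0$,

$$\int_0^L\mathrm{Tr}\big[P(\omega)\big(c\,\varphi'(\omega)A-CB\big)\big]\,d\omega\le\mathrm{Tr}\,\Lambda .$$

*Proof.* Fix $\epsilon>0$. A PSD block matrix satisfies $P\preceq\mathrm{diag}((1+\epsilon)P_{11},(1+1/\epsilon)P_{22})$. For large $R$, we therefore have

$$P(\omega)\preceq W:=\mathrm{diag}((1+\epsilon)I_p,RI_q)\qquad\text{for all }\omega .$$

Partition $[0,L]$ at points $\omega_i$. Put $\beta_i=\omega_i-\omega_{i-1}$ and $\alpha_i=\varphi(\omega_i)-\varphi(\omega_{i-1})$. Apply attainability to the filters $W^{-1/2}P(\omega_i)W^{-1/2}$, and undo the congruence. This gives a totally ordered family $0\preceq T_i\preceq W$ that satisfies (4) with $P_i=P(\omega_i)$.

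By concavity, $\sum_{\mathcal I}\alpha_i\le\varphi(\sum_{\mathcal I}\beta_i)$ for every $\mathcal I$. By (13), inequality (12) then applies to $H_i=\alpha_iA-\beta_iB$. It gives

$$\sum_i\mathrm{Tr}[P(\omega_i)(c\,\alpha_iA-C\beta_iB)]\le(1+\epsilon)\,\mathrm{Tr}\,\Lambda .$$

Let the mesh tend to zero, and then let $\epsilon\to0$. ∎

We will use Cauchy–Schwarz in the form

$$s^2\le\Big(\frac1h+\frac1\omega\Big)\big(hz^2+\omega(s-z)^2\big)\qquad(h,\omega>0). \tag{14}$$

Take $p=q=1$, coordinates $(z,s)$, and

$$\Lambda=z^2,\qquad A=s^2,\qquad B=(s-z)^2. \tag{15}$$

By (14), condition (13) holds for $\Phi(\omega)=\omega/(1+\omega)$.

Suppose that some $c>c_*(C)$ is attainable for all pairs of $2\times2$ PSD matrices of rank one. Decreasing $c$ if necessary, assume $\rho:=c/C\in(\theta^2,1)$. Put $t=\rho\,\Phi'(\omega)$ and $P(\omega)=vv^T$, where $v=(1,1/(1-t))$. The integrand in Lemma 8 equals $Ct/(1-t)$. Letting $L\to\infty$ gives

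$$1\ge C\int_0^\infty\frac{\rho\,d\omega}{(1+\omega)^2-\rho}=C\sqrt\rho\,\operatorname{artanh}\sqrt\rho>C\theta\operatorname{artanh}\theta=1 .$$

This contradiction and Lemma 1(b) complete the proof of Theorem 3. ∎

## Appendix D. Proof of Theorem 5

Suppose $(c,C)$ is attainable for all matrix pairs with $\operatorname{rank}A=2$, and put $\rho=c/C$. Fix

$$\delta=\tfrac1{20},\quad\mu=\tfrac1{80},\quad\nu=1-\mu,\quad\kappa=1+\tfrac\delta2,\quad N\ge100,\quad M=(1+N)^2 .$$

Use coordinates $(z,z',s,s')$ with $p=q=2$, and write $\bar z=z+\rho^{1/4}z'$. Define

$$\begin{aligned}\Lambda&=\nu\bar z^2+2\mu z^2,\qquad A=\nu s^2+\mu s'^2,\\ B&=\nu(s-\bar z)^2+\frac\mu\kappa(s'-z)^2+\frac{\nu\mu}M(s-z)^2 .\end{aligned}$$

Then $\mathrm{Tr}\,\Lambda=1+\mu+\nu\sqrt\rho$. Let

$$\varphi(\omega)=\min\{(1-\delta)\omega,\Phi(\omega)\}\quad(\omega\le N),\qquad\varphi(N+Mt)=\Phi(N)+\mu\Phi(t)\quad(t\ge0).$$

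This function is concave, since $\mu/M\le\Phi'(N)$.

**Condition (13) for $0<\omega\le N$.** By (14), $\varphi s^2\le\bar z^2+\omega(s-\bar z)^2$. Next put $y=\varphi/\omega$. Then $y\le1-\delta$ and $\varphi\le1-y$, so

$$\varphi\Big(\frac12+\frac\kappa\omega\Big)\le\frac{1-y}2+\kappa y\le1-\frac{\delta^2}2 .$$

Thus (14) gives $\varphi s'^2\le2z^2+(\omega/\kappa)(s'-z)^2$. Add the two inequalities with weights $\nu$ and $\mu$.

**Condition (13) for $\omega=N+Mt$.** Two applications of (14) give

$$\varphi s^2\le\bar z^2+N(s-\bar z)^2+\mu z^2+\mu t(s-z)^2 .$$

Moreover, $\varphi\le1+\mu-\mu/(1+t)$, $\omega\ge N(1+t)$, and $N\ge\kappa(1+\mu)^2/\mu$. These imply $\varphi\,\big(\frac1{1+\mu}+\frac\kappa\omega\big)\le1$. Hence

$$\varphi s'^2\le(1+\mu)z^2+(\omega/\kappa)(s'-z)^2 .$$

Add the two inequalities with weights $\nu$ and $\mu$, using $\nu\mu+\mu(1+\mu)=2\mu$.

**Choice of $P$ on $[0,N]$.** Take $P=v_1v_1^T+v_2v_2^T$, where

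$$v_1=(1,\,0,\,1+\rho\varphi',\,1+\kappa\rho\varphi'),\qquad v_2=(0,\,1,\,\rho^{1/4},\,0).$$

The upper-left block is $I_2$. For fixed $\rho$, substitution gives

$$\mathrm{Tr}[P(\varphi'A-B/\rho)]\ge(1+\nu\sqrt\rho)\,\varphi'+\rho(\nu+\mu\kappa)\,\varphi'^2-O(1/M).$$

As $N\to\infty$, we have $\int_0^N\varphi'\to1$, $\int_0^N\varphi'^2\to(1-\delta^3)/3$, and $N/M\to0$.

**Choice of $P$ at $\omega=N+Mt$.** Put $x=\rho\,\Phi'(t)\le\rho$, and take

$$P=\frac{vv^T}{1+\rho^{3/2}},\qquad v=(1,\,x\rho^{-1/4},\,1+x,\,1).$$

The upper-left block is at most $I_2$, and

$$\mathrm{Tr}[P(\varphi'A-B/\rho)]\ge\frac\mu M\cdot\frac{\Phi'(t)+\nu\rho\,\Phi'(t)^2}{1+\rho^{3/2}} .$$

**Conclusion.** Apply Lemma 8, let $L\to\infty$, and then let $N\to\infty$. Since $\int\Phi'=1$ and $\int\Phi'^2=1/3$, we obtain

$$1+\nu\sqrt\rho+\frac\rho3(1-\delta^3)\Big(1+\frac{\mu\delta}2\Big)+\frac{\mu(1+\nu\rho/3)}{1+\rho^{3/2}}\le\frac{1+\mu+\nu\sqrt\rho}c .$$

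Therefore

$$\frac1c\ge1+\frac{K\rho}3-O(\rho^{3/2}),\qquad K=\frac{(1-\delta^3)(1+\mu\delta/2)+\mu\nu}{1+\mu}. \tag{16}$$

We have $K>1$, because

$$\frac{\mu\delta}2-\mu^2=\frac1{6400}>\frac1{8000}\cdot\frac{3201}{3200}=\delta^3\Big(1+\frac{\mu\delta}2\Big).$$

Fix $K'\in(1,K)$. For large $C$, the value $c=1-K'/(3C)$ is smaller than $c_*(C)$ and violates (16). Lemma 1(b) now gives the required problem. ∎

## Appendix E. Proof of Theorem 6

Order the levels so that $\lambda_1\le\dots\le\lambda_m$. Let $P_j$ project onto an encoder whose objective at $\lambda_j$ is nonnegative and within $\eta/2$ of $J^*(\lambda_j)$. Its objective is also nonnegative at every smaller $\lambda$. The chain $T_i=\frac1m\sum_{j\ge i}P_j$ therefore has objective at least $(J^*(\lambda_i)-\eta/2)/m$ at level $i$. Apply Lemma 1(a) with error $\eta/2$.

For the converse, use the forms (15). For $0<\epsilon<1$, put

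$$\beta_i=\epsilon^i,\qquad\alpha_i=\frac{\beta_i}{1+\beta_i},\qquad H_i=\alpha_iA-\beta_iB .$$

The form $H_i$ is a positive multiple of the objective at $\lambda_i=\beta_i/(\alpha_i+\beta_i)$. It takes the value $1$ at $v_i=(1,1+1/\beta_i)$.

Choose $W=\mathrm{diag}(1+\epsilon,R)$ with $W\succeq v_iv_i^T$ for all $i$. Realize $(W^{1/2}AW^{1/2},W^{1/2}BW^{1/2})$ with binary attributes, as in Appendix A, using the same scalar multiple for both matrices. In the units of $H_i$, each of the $m$ separate optima is at least $1$.

For a nonempty index set $\mathcal I$, let $\alpha=\sum_{\mathcal I}\alpha_i$ and $\beta=\sum_{\mathcal I}\beta_i$. Maximizing over $s$ gives

$$\sum_{i\in\mathcal I}H_i\preceq\frac{\alpha\beta}{\beta-\alpha}\Lambda,\qquad\frac{\alpha\beta}{\beta-\alpha}\le(1+\epsilon)\frac{(\sum_{\mathcal I}\beta_i)^2}{\sum_{\mathcal I}\beta_i^2}\le\frac{1+\epsilon}{(1-\epsilon)^2}.$$

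By (12), the $m$ values achieved by the prefixes of any one encoder sum to at most $(1+\epsilon)^2/(1-\epsilon)^2$. Hence some level receives at most a fraction $(1+O(\epsilon))/m$ of its optimum. Let $\epsilon\to0$. ∎

## Appendix F. Proof of Corollary 7

After an affine change of variables on its support, $X\sim\mathcal N(0,I_d)$. Write $\mathbb E[Y|X]=\mathbb EY+D_YX$ and $A=D_Y^TD_Y$. Define $B$ from $S$ in the same way.

For any representation $Z$, the matrix $T_Z=\mathrm{Cov}(\mathbb E[X|Z])$ is a filter, by the law of total covariance. The Markov property gives

$$V_Y(Z)=\mathrm{Tr}[AT_Z],\qquad V_S(Z)=\mathrm{Tr}[BT_Z].$$

Apply Appendix B to $P_i=T_{Z^{(i)}}$. Split the increments of the resulting chain, in increasing order, into terms $w_jw_j^T$. Let $G\preceq I$ be the Gram matrix of the $w_j$. Set $Z_j=w_j^TX+N_j$, where $N\sim\mathcal N(0,I-G)$ is independent of $(X,Y,S)$. Then $\mathrm{Cov}(Z)=I$, so

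$$\mathbb E[X|Z_{\le r}]=\sum_{j\le r}w_jZ_j,\qquad T_{Z_{\le r}}=\sum_{j\le r}w_jw_j^T .$$

Thus the prefixes of $Z$ realize the chain.

Conversely, if $Z'$ is a randomized post-processing of $Z$, the tower property gives $T_{Z'}\preceq T_Z$. Successive post-processings therefore produce a chain. Every filter equals some $T_Z$, by the construction above. Every pair of rank-one $2\times2$ PSD matrices arises by taking $Y$ and $S$ to be linear functions of $X\in\mathbb R^2$. The converse in Appendix C therefore applies. ∎
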